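# Quasiconcave programming and DH-point

Claude

*Autonomous unpublished manuscript*

**Abstract** Du–Hwang's minimax theorem, formulated with closed faces, is extended to jointly continuous, compactly indexed families of quasiconcave functions on a compact convex set $C$ in a locally convex space, and a minimax equality is added to its conclusion. The extension holds if the family is finite, if it extends with the same properties to an open convex neighborhood of $C$, or if the closure of the face generated by each point of $C$ is a face. The last condition, automatic in $\mathbb R^n$, characterizes the metrizable sets on which the theorem holds for every family. Tuy's theorem on optimal DH-points of constrained problems is shown to be false as stated. In the same settings it is recovered for concave constraints under a constraint qualification, and for almost every right-hand side when all the data are concave.

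**Keywords** Du–Hwang minimax theorem · DH-point · Quasiconcave programming · Reverse convex constraints · Closed face · Minimax equality

**AMS Subject Classification** 90C26 · 90C47 · 90C34 · 90C48 · 52A07

## 1 Introduction

In their work on the Steiner ratio, Du and Hwang [7] established the following result:

*Let $C=\{x\in\mathbb R^n \mid \langle a^j,x\rangle\ge b_j,\ j=1,\dots,k\}$ be a polytope and $g_1,\dots,g_m$ continuous concave functions. Let $J(x)$ index the inequalities which are tight at $x$, and $M(x)$ the functions which attain $\max_i g_i(x)$. Then $\max_i g_i$ has a minimizer over $C$ at which the pair $(J(x),M(x))$ is maximal under inclusion among all points of $C$.*

A point with this maximality property is called a DH-point. Du and Pardalos [8] obtained a weaker conclusion for a continuous family of concave functions. The most general statements known to us are those of Tuy [13], where $C\subset\mathbb R^n$ is compact and convex and $g(x,y)$ is continuous and quasiconcave in $x$, with $y$ in a compact metric space $D$. His main result, Theorem 3, asserts that a quasiconcave function attains its minimum over $\{x\in C\mid \max_{y\in D}g(x,y)\le0\}$ at a DH-point of this set. From it he deduces the minimax version, his Corollary 4.

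That theorem turns out to be false, even for data affine in one real variable $x$. The minimax version is thereby left without proof. Our aim is to prove a considerably stronger form of the minimax version and to derive correct constrained versions from it. Write $F(x)$ for the smallest closed face of $C$ containing $x$. With DH-points defined by means of these faces, the main result is as follows.

*Let $C$ be a compact convex set in a locally convex space, $D$ a compact space, and $g$ continuous on $C\times D$ and quasiconcave in $x$. Suppose that $D$ is finite, or that the closure of the face generated by each point of $C$ is a face, or that $g$ extends with the same properties to an open convex neighborhood of $C$. Then $\max_{y\in D}g(\cdot,y)$ is minimized over $C$ at a DH-point $x^*$ such that*

$$\min_{x\in C}\ \max_{y\in D} g(x,y)=\max_{x\in F(x^*)}\ \min_{y\in M(x^*)} g(x,y). \tag{1}$$

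*If $D$ is finite, one can require in addition that $|M(x^*)|\ge\dim F(x^*)+1$.*

Section 2 contains the definitions, the counterexamples and two lemmas. Finite families are treated in Sect. 3. Section 4 deals with arbitrary families and shows that, for metrizable $C$, the condition on closures of faces is necessary for the theorem to hold for all families. Constrained problems are taken up in Sect. 5. We use the theorems of Hahn–Banach, Krein–Milman, Milman, Helly and Brouwer. For faces of infinite-dimensional convex sets the reader may consult [1,14].

## 2 General quasiconcave programming

Throughout, $C$ is a nonempty compact convex subset of a real Hausdorff locally convex space, $D$ is a nonempty compact topological space, and

(∗) $g:C\times D\to\mathbb R$ is jointly continuous, and $g(\cdot,y)$ is quasiconcave for each $y$.

The function $G(x)=\max_{y\in D}g(x,y)$ is continuous, and $M(x)=\{y\in D\mid g(x,y)=G(x)\}$ is nonempty and closed. Given a continuous quasiconcave function $f$ on $C$, consider the problems

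$$\min\{G(x)\mid x\in C\},\tag{P}$$

$$\min\{f(x)\mid G(x)\le0,\ x\in C\}.\tag{GCP}$$

The feasible set $K$ of (GCP) is assumed nonempty. For $x\in K$ put $A(x)=\{y\in D\mid g(x,y)=0\}$.

A *face* of $C$ is a convex subset of $C$ containing every segment of $C$ whose relative interior it meets. The smallest face containing $x$ is (see [1], or [14, Proposition 4.1])

$$S(x)=\{u\in C\mid x+s(x-u)\in C\text{ for some }s>0\}.\tag{2}$$

A finite-dimensional face $S$ equals $C\cap\operatorname{aff}S$ and is therefore closed. In particular $F(x)=S(x)$ when $C\subset\mathbb R^n$.

A point $x^*\in C$ is a *DH-point of* (P) if

$$x\in F(x^*),\ M(x)\supset M(x^*)\quad\Longrightarrow\quad F(x)=F(x^*),\ M(x)=M(x^*).$$

A point $x^*\in K$ is a *DH-point of $K$* if the same implication holds for all $x\in K$, with $A$ in place of $M$. In $\mathbb R^n$ these are exactly the definitions of [13]. Remark 3 explains why closed faces are needed in infinite dimension.

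**Example 1** Let $C=[-1,1]$, $f(x)=x$, $D=[0,1]$ and $g(x,y)=-xy-y^2$. Then $K=[0,1]$, and $A(x)=\{0\}$ for every $x\in K$. The only optimal solution of (GCP) is $0$. It is not a DH-point of $K$, because $1\in F(0)=C$ and $A(1)=A(0)$, whereas $F(1)=\{1\}$. The same happens with the single quasiconcave constraint $\max\{-x,0\}\le0$.

Both instances contradict [13, Theorem 3]. The proof given there uses the function $\max\{f-\gamma,G\}$, where $\gamma$ is the optimal value. At a feasible point which is not optimal, only the objective is active for this function, so its active set says nothing about $A(x)$. The results of [13] on finitely many concave constraints are not affected.

The next example shows that for quasiconcave functions the DH-property cannot be obtained by choosing an extreme point of the optimal set.

**Example 2** On $C=[-2,2]$ take the monotone functions $g_1(x)=\min\{x,0\}+\max\{x-1,0\}$ and $g_2(x)=g_1(-x)$. The optimal set of (P) is $[-1,1]$. We have $M(x)=\{1\}$ for $x>0$, $M(x)=\{2\}$ for $x<0$, and $M(0)=\{1,2\}$. Comparison with the points $\pm2$ shows that the only optimal DH-point is the midpoint $0$.

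From now on, $\alpha$ is the optimal value of (P) and $O$ is its compact set of optimal solutions. As in the proof of Bauer's minimum principle [2], Zorn's lemma and compactness show that every closed face meeting $O$ contains a minimal closed face $F$ meeting $O$. We call $F$ a *minimal optimal face*.

For such a face, $F(x)=F$ for all $x\in O\cap F$. If $\dim F<\infty$, then $O\cap F\subset\operatorname{ri}F$, since each relative boundary point lies in a smaller closed face. For nonempty closed $I\subset D$ put

$$U(I)=\{u\in F\mid g(u,y)>\alpha\ \ \forall y\in I\}.$$

This set is convex, open in $F$ and disjoint from $O$, and it decreases as $I$ increases. Moreover,

$$x\in U(M(x))\qquad\forall x\in F\setminus O.\tag{3}$$

**Lemma 1** *Let $F$ be a minimal optimal face, and let $x^0\in F$ satisfy $U(M(x^0))=\emptyset$. Then there is $x^*\in O\cap F$, with $M(x^*)\supset M(x^0)$, which is a DH-point of* (P) *and satisfies* (1).

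*Proof* By (3), $x^0\in O$. As in [13], we apply Zorn's lemma to active sets. Consider the sets $M(x)\supset M(x^0)$ with $x\in O\cap F$. For a chain $\{M(x^i)\}$ of these, the sets

$$\{x\in O\cap F\mid g(x,y)=\alpha\ \ \forall y\in M(x^i)\}$$

form a chain of nonempty compact sets. The active set of a common point is an upper bound for $\{M(x^i)\}$. So there is a maximal member $M(x^*)$.

Since $U(M(x^*))=\emptyset$ and $F(x^*)=F$, the right side of (1) is at most $\alpha$. The choice $x=x^*$ shows that it equals $\alpha$.

Let $x\in F$ and $M(x)\supset M(x^*)$. Then $U(M(x))=\emptyset$, so $x\in O$ by (3). Hence $F(x)=F$, and $M(x)=M(x^*)$ by maximality. □

To find $x^0$ we use a classical form of Brouwer's theorem going back to Bohl.

**Lemma 2** *Let $F$ be a compact convex set with $1\le\dim F<\infty$, let $z\in\operatorname{ri}F$, and let $v:F\to F\setminus\{z\}$ be continuous. Then $z\in[x,v(x)]$ for some $x\in F\setminus\operatorname{ri}F$.*

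*Proof* Send $x$ to the point where the ray from $z$ in the direction $z-v(x)$ leaves $F$. This map is continuous, and any fixed point of it has the required property. □

## 3 Minimax equality and DH-point — case $|D|<+\infty$

For a finite family no condition on $C$ is needed.

**Theorem 1** *Assume* (∗) *and let $D$ be finite. Then* (P) *has an optimal solution $x^*$ which is a DH-point and satisfies* (1)*, and for which $d=\dim F(x^*)$ is at most $|M(x^*)|-1$. Moreover, for some set $I\subset M(x^*)$ of exactly $d+1$ indices,*

$$\min_{x\in C}\ \max_{y\in D}g(x,y)=\max_{x\in F(x^*)}\ \min_{y\in I}g(x,y).\tag{4}$$

*Proof* We first find a finite-dimensional face meeting $O$, by a dimension count in the manner of Dubins [9]. Let $m=|D|$, and let $\bar x$ be an extreme point of $\overline{\operatorname{co}}\,O$. By Milman's theorem, $\bar x\in O$.

Suppose $\dim S(\bar x)>m$. By (2), $C$ contains an $(m+1)$-dimensional polytope $Q$ with $\bar x\in\operatorname{ri}Q$. For each $y$, the set $\{u\in\operatorname{ri}Q\mid g(u,y)>\alpha\}$ is convex, is open in $\operatorname{aff}Q$ and omits $\bar x$. Hence some hyperplane of $\operatorname{aff}Q$ through $\bar x$ misses it. These $m$ hyperplanes share a line through $\bar x$, and the points of this line in $\operatorname{ri}Q$ are optimal. This contradicts the choice of $\bar x$.

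Thus $S(\bar x)$ is finite-dimensional, hence closed, and contains a minimal optimal face $F$ of finite dimension $d$. Call $I\subset D$ *blocking* if $|I|\ge d+1$ and $U(I)=\emptyset$. We claim that

$$M(x^0)\text{ contains a blocking set for some }x^0\in F.\tag{5}$$

This is clear if $d=0$. Let $d\ge1$, suppose that (5) fails, and fix $z\in O\cap F$.

For each blocking $I$, the continuous function $\max_{y\in I}[G(x)-g(x,y)]$ is positive on $F$. Also $G>\alpha$ on the compact set $F\setminus\operatorname{ri}F$. We can therefore choose $\varepsilon>0$ so that $G>\alpha+\varepsilon$ on $F\setminus\operatorname{ri}F$ and none of the sets

$$I(x,\tau)=\{y\in D\mid g(x,y)\ge G(x)-\tau\},\qquad x\in F,\quad 0\le\tau\le\varepsilon,$$

is blocking. These sets increase with $\tau$, starting from $I(x,0)=M(x)$.

For each nonempty $I\subset D$ choose $p_I\in F$, with $p_I\in U(I)$ whenever $U(I)\ne\emptyset$. We require any $d$ or fewer of the vectors $p_I-z$ to be linearly independent. The choices can be made one after another: each is made in a set with nonempty interior in $\operatorname{aff}F$, and has to avoid only finitely many proper affine subspaces. Imitating the Lovász extension of a set function [11], define

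$$v(x)=\frac1\varepsilon\int_0^\varepsilon p_{I(x,\tau)}\,d\tau\in F.$$

If $x^k\to x$ and $\tau$ is none of the finitely many numbers $G(x)-g(x,y)$, then $I(x^k,\tau)=I(x,\tau)$ for large $k$. So $v$ is continuous, by dominated convergence.

For each $x\in F$ there are two cases.

(a) $U(I(x,\varepsilon))\neq\emptyset$. Then $p_{I(x,\tau)}\in U(I(x,\tau))\subset U(M(x))$ for all $\tau\in[0,\varepsilon]$. Hence $v(x)\in U(M(x))$, and $v(x)\ne z$.

(b) $U(I(x,\varepsilon))=\emptyset$. Then $|I(x,\varepsilon)|\le d$, so the nested nonempty sets $I(x,\tau)$ take at most $d$ values. Thus $v(x)$ is a convex combination of at most $d$ of the points $p_I$, and again $v(x)\ne z$.

If $x\in F\setminus\operatorname{ri}F$, then $x\in U(I(x,\varepsilon))$ by the choice of $\varepsilon$, so case (a) applies. The whole segment $[x,v(x)]$ then lies in $U(M(x))$ and misses $z$. This contradicts Lemma 2 and proves (5).

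Lemma 1 now gives an optimal DH-point $x^*$ satisfying (1), with $F(x^*)=F$ and $|M(x^*)|\ge d+1$. The convex sets $U(\{y\})$, $y\in M(x^*)$, have empty intersection. By Helly's theorem some $d+1$ of them have empty intersection, and this gives (4). □

**Corollary 1** *Du–Hwang's theorem holds for continuous quasiconcave functions $g_i$ on the polytope $C$, and the optimal DH-point can be chosen with $|J(x^*)|+|M(x^*)|\ge n+1$.*

*Proof* For a polytope, $F(x)\subset F(x^*)$ is equivalent to $J(x)\supset J(x^*)$, and $\dim F(x^*)\ge n-|J(x^*)|$. □

*Remark 1* The bound on $d$ is attained by the barycentric coordinates of a simplex. The right side of (4) is the maximum of a quasiconcave function over a convex set, although (P) is a nonconvex problem. For concave functions in $\mathbb R^n$, equality (1) holds at every optimal solution, which is in substance the argument of [7]. For quasiconcave functions this is no longer so: in Example 2 it holds only at $0$. Equalities of minimax and maximin values in a special setting, that of sums of translates, are studied in [10].

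## 4 Minimax equality and DH-point — general case

When $D$ is infinite, the dimension count above is not available. We assume instead one of the following conditions.

(H1) For each $x\in C$ the closure of $S(x)$ is a face of $C$, that is, $\operatorname{cl}S(x)=F(x)$.

(H2) There is an open convex set $\Omega\supset C$ such that $g$ extends to a continuous function on $\Omega\times D$, quasiconcave in $x$.

Condition (H1) holds in finite dimension. It holds for the cube $[0,1]^{\mathbb N}$, where $\operatorname{cl}S(x)$ is obtained by fixing the coordinates of $x$ equal to $0$ or $1$. It also holds for the probability measures on a compact metric space, where $\operatorname{cl}S(\mu)$ consists of the measures carried by the support of $\mu$. Closures of faces are studied by Roy [12]. In the terminology of [6], (H1) says that each $x$ lies in the face relative interior of $F(x)$.

**Theorem 2** *Assume* (∗) *and either* (H1) *or* (H2)*. Then* (P) *has an optimal solution which is a DH-point and satisfies* (1).

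*Proof* Let $F$ be a minimal optimal face. By Lemma 1 it suffices to derive a contradiction from the assumption that $U(M(x))\ne\emptyset$ for every $x\in F$.

For $u\in F$, the set $N(u)=\{x\in F\mid u\in U(M(x))\}$ is open in $F$. Indeed, its complement is the projection, along the compact space $D$, of the closed set

$$\{(x,y)\in F\times D\mid g(x,y)=G(x),\ g(u,y)\le\alpha\}.$$

By assumption the sets $N(u)$ cover $F$, so $F=N(u^1)\cup\dots\cup N(u^k)$ for some $u^1,\dots,u^k\in F$. The main point is to show that $F$ lies in the affine hull of these points. Under (H1) we set $\Omega=C$.

*Step 1.* For $x\in O\cap F$ let

$$T(x)=\{b\in\Omega\mid x+s(x-b)\in F\text{ for some }s>0\}.$$

We show that $F\subset\operatorname{cl}T(x)$. Under (H1) this holds because $S(x)\subset T(x)$ and $\operatorname{cl}S(x)=F(x)=F$.

Under (H2), let $u\in F$. The vector $x-u$ lies in the closed convex cone generated by $F-x$. Otherwise some continuous linear functional would be nonnegative on $F-x$ and positive at $u-x$. Its minimizers over $F$ would form a smaller closed face containing $x$, which is impossible. So $u$ is a limit of points $b=x-\lambda(c-x)$ with $\lambda>0$ and $c\in F$. These points eventually lie in the open set $\Omega$, and then in $T(x)$, since $x+\lambda^{-1}(x-b)=c$.

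*Step 2.* Let $\ell$ be a continuous affine function on the whole space, and let $x$ maximize $\ell$ over $O\cap F$. We show that

$$\ell(u)\ge\ell(x)\qquad\forall u\in U(M(x)).\tag{6}$$

The set $B=\{b\in\Omega\mid g(b,y)>\alpha\ \forall y\in M(x)\}$ is open in $\Omega$ and contains $U(M(x))$. By Step 1 it is enough to prove $\ell(b)\ge\ell(x)$ for $b\in B\cap T(x)$.

Following Du and Hwang, we move away from $b$. The point $x^s=x+s(x-b)$ belongs to $F$ for small $s>0$. The set $V=\{y\in D\mid g(b,y)>\alpha\}$ is open and contains $M(x)$. For $y\in V$, quasiconcavity gives $g(x^s,y)\le\alpha$, because $x\in[x^s,b]$ and $g(x,y)\le\alpha$. On the compact set $D\setminus V$ we have $g(x,\cdot)<\alpha$, and hence $g(x^s,\cdot)<\alpha$ for small $s$.

Thus $x^s\in O\cap F$ for small $s>0$. The inequality $\ell(x^s)\le\ell(x)$ now yields $\ell(b)\ge\ell(x)$.

*Step 3.* Let $\ell$ be a continuous affine function vanishing at $u^1,\dots,u^k$. Take $x$ as in Step 2, and $i$ with $u^i\in U(M(x))$. By (6), $\ell(x)\le\ell(u^i)=0$, so $\ell\le0$ on $O\cap F$. The same argument applies to $-\ell$. Hence $\ell=0$ on $O\cap F$, and in particular $\ell(x)=0$.

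Now (6) says that $\ell\ge0=\ell(u^i)$ on $U(M(x))$, which is a neighborhood of $u^i$ in $F$. A local minimum of an affine function over a convex set is global, so $\ell\ge0$ on $F$. Replacing $\ell$ by $-\ell$ gives $\ell=0$ on $F$. Since $\operatorname{aff}\{u^1,\dots,u^k\}$ is closed, the Hahn–Banach theorem shows that it contains $F$.

*Step 4.* We now know that $\dim F<\infty$. Also $\dim F\ge1$, since $F$ contains both optimal and nonoptimal points. Fix $z\in O\cap F\subset\operatorname{ri}F$. As in Browder's selection argument [3], take a continuous partition of unity $\theta_1,\dots,\theta_k$ subordinate to $N(u^1),\dots,N(u^k)$, and put

$$v(x)=\sum_{i=1}^k\theta_i(x)u^i .$$

Then $v(x)\in U(M(x))$, so $v(x)\ne z$. If $x\in F\setminus\operatorname{ri}F$, then $x\notin O$, and (3) gives $[x,v(x)]\subset U(M(x))$. This segment therefore misses $z$, contradicting Lemma 2. □

In finite dimension we obtain Corollary 4 of [13] with an additional conclusion.

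**Corollary 2** *Assume* (∗) *and let $C\subset\mathbb R^n$. Then* (P) *has an optimal DH-point $x^*$ which satisfies* (4) *for some nonempty $I\subset M(x^*)$ with $|I|\le\dim F(x^*)+1$.*

*Proof* Take $x^*$ from Theorem 2, and write $F=F(x^*)$, $d=\dim F$. The function

$$(y_0,\dots,y_d)\mapsto\max_{u\in F}\ \min_j g(u,y_j)$$

is continuous and at least $\alpha$ on the compact set $M(x^*)^{d+1}$. For each $\varepsilon>0$, the compact convex sets $\{u\in F\mid g(u,y)\ge\alpha+\varepsilon\}$, $y\in M(x^*)$, have empty intersection by (1). By Helly's theorem the function takes a value below $\alpha+\varepsilon$. Its minimum is therefore $\alpha$. □

For infinite $D$ one cannot insist on $d+1$ distinct indices. For example, if $g(x,y)=2xy-y^2$ on $[-1,1]^2$, the only minimizer is the interior point $0$, and $M(0)=\{0\}$.

We next show that (H1) is the exact condition on a metrizable set $C$.

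**Theorem 3** *For a metrizable compact convex set $C$ the following are equivalent:*

(i) *$C$ satisfies* (H1)*;*

(ii) *for every compact $D$ and every $g$ satisfying* (∗)*, problem* (P) *has an optimal DH-point;*

(iii) *for every compact $D$ and every $g$ satisfying* (∗)*, some optimal solution $x^*$ of* (P) *satisfies* (1).

*Proof* By Theorem 2, (i) implies (ii) and (iii). Suppose that (i) fails, so that $\operatorname{cl}S(a)\ne F(a)$ for some $a\in C$.

Since $C$ is metrizable, countably many continuous linear functionals separate its points. After scaling, they embed $C$ affinely and homeomorphically in $\ell^2$. So we may assume that $C$ is a norm compact subset of $\ell^2$.

By the Krein–Milman theorem, $F(a)$ has an extreme point $u\notin\operatorname{cl}S(a)$. Choose $r>0$ so that $B=\{x\in C\mid\|x-u\|\le r\}$ misses $S(a)$. Take $D=C$ and put

$$W_y=\operatorname{co}(B\cup\{y\}),\qquad \delta(y)=\operatorname{dist}(a,W_y),\qquad R=\|a-u\|\ge\delta(y).$$

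If $y\ne a$, then $a$ does not belong to the compact set $W_y$. Indeed, an equality $a=(1-t)y+tb$ with $b\in B$ and $0<t\le1$ would give $b\in S(a)$. Hence $\delta(y)>0$ for $y\ne a$. Define

$$g(x,y)=\delta(y)-\operatorname{dist}(x,W_y)+(R-\delta(y))\max\Big\{0,\,1-\frac{\|x-u\|}{r}\Big\}.$$

The map $y\mapsto W_y$ is Lipschitz for the Hausdorff distance, so $g$ is jointly continuous. The last term is nonnegative and vanishes outside $B$, and $B\subset W_y$. Hence, for $c\le\delta(y)$,

$$\{x\in C\mid g(x,y)\ge c\}=\{x\in C\mid\operatorname{dist}(x,W_y)\le\delta(y)-c\}.$$

For $c>\delta(y)$, the set on the left is empty or is the intersection of $C$ with a ball centered at $u$. All these sets are convex, so (∗) holds.

We have $g(a,y)=0$ for all $y$, whereas $G(x)\ge g(x,x)\ge\delta(x)>0$ for $x\ne a$. Thus $a$ is the only optimal solution, and $M(a)=D$. On the other hand, $g(u,y)=R>0$ for all $y$, and $u\in F(a)$. So (1) fails at $a$. Moreover $M(u)=D$ and $F(u)=\{u\}\ne F(a)$, so $a$ is not a DH-point. Both (ii) and (iii) fail. □

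*Remark 2* Condition (H1) can fail. Let

$$C=\{(t,x)\in\mathbb R\times[0,1]^{\mathbb N}\mid |t|\le x_n\ \forall n\},\qquad a=\big(0,(\tfrac1{n+1})_{n\ge1}\big).$$

By (2), each $(t,x)\in S(a)$ has $x_n\to0$, and hence $t=0$. Also $S(a)$ contains every point of $\{0\}\times[0,1]^{\mathbb N}$ that differs from $a$ in finitely many coordinates. So $\operatorname{cl}S(a)=\{0\}\times[0,1]^{\mathbb N}$. This is not a face, since it contains the midpoint of the two points $(\pm1,(1,1,\dots))$.

*Remark 3* If DH-points were defined with $S(x)$ in place of $F(x)$, Theorem 2 would fail even for affine functions on $C=[0,1]^{\mathbb N}$. Consider the nonempty compact convex set

$$Z=\Big\{x\in(0,\tfrac12]^{\mathbb N}\ \Big|\ \sum_{n\ge1}2^{-n}/x_n\le3\Big\}.$$

By strict separation and the Lindelöf property, there are continuous affine functions $g_k$, negative on $Z$, such that the sets $\{g_k>0\}$ cover $C\setminus Z$. Scale them so that $|g_k|\le1/k$ on $C$. Add $g_\infty=0$, and let $D$ be the one-point compactification of $\mathbb N$. Then $O=Z$, and $M(x)=\{\infty\}$ on $Z$.

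Given $x\in Z$, choose $1\le\lambda_n\to\infty$ with $\sum2^{-n}\lambda_n/x_n<\infty$. Put $x'_n=1/2$ for $n\le N$ and $x'_n=x_n/\lambda_n$ for $n>N$. For large $N$ we have $x'\in Z$. By (2), $x'\in S(x)$ but $x\notin S(x')$. Thus $M(x')=M(x)$ and $S(x')\subsetneq S(x)$, so no optimal solution would be a DH-point.

## 5 DH-points of the feasible set

We return to (GCP). The first part of the next theorem needs no constraint qualification. The second part restores the conclusion of [13, Theorem 3] under one.

**Theorem 4** *Assume* (∗)*. Suppose that $D$ is finite, or that* (H1) *holds, or that* (H2) *holds and $f$ extends to a continuous quasiconcave function on $\Omega$. Then* (GCP) *has an optimal solution $x^*$ such that:*

(i) *no $u\in F(x^*)$ satisfies both $f(u)>f(x^*)$ and $g(u,y)>0$ for all $y\in A(x^*)$;*

(ii) *every optimal solution $x\in F(x^*)$ with $A(x)\supset A(x^*)$ satisfies $F(x)=F(x^*)$ and $A(x)=A(x^*)$.*

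*Suppose, in addition, that each $g(\cdot,y)$ is concave and that*

(CQ) *for each optimal solution $x$ which is not an extreme point of $C$, there is $w\in F(x)$ with $g(w,y)>0$ for all $y\in A(x)$.*

*Then $x^*$ is a DH-point of $K$.*

*Proof* Let $\gamma$ be the optimal value. As in [13], adjoin to $D$ an isolated point $\omega$ and put $g(x,\omega)=f(x)-\gamma$. The function $\max\{G,f-\gamma\}$ is nonnegative on $C$ and vanishes exactly at the optimal solutions of (GCP). At such a solution $x$ its active set is $A(x)\cup\{\omega\}$. Apply Theorem 1 or Theorem 2 to the enlarged family. Equality (1) gives (i), and the DH-property gives (ii).

Now make the additional assumptions. If $x^*$ is an extreme point of $C$, then $F(x^*)=\{x^*\}$ and there is nothing to prove. Otherwise take $w$ from (CQ), and let $x\in K\cap F(x^*)$ satisfy $A(x)\supset A(x^*)$.

Suppose $f(x)>\gamma$. For small $\lambda>0$, the point $u=(1-\lambda)x+\lambda w\in F(x^*)$ satisfies $f(u)>\gamma$. By concavity, $g(u,y)\ge\lambda g(w,y)>0$ for all $y\in A(x^*)$. This contradicts (i). So $x$ is optimal, and (ii) completes the proof. □

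When all the data are concave, as in the general concave programs of [13, Sect. 2], the failure in Example 1 is exceptional. For $t\ge\min_C G$ put

$$K_t=\{x\in C\mid G(x)\le t\},\qquad\gamma(t)=\min\{f(x)\mid x\in K_t\}.$$

DH-points of $K_t$ are defined with the active sets $A_t(x)=\{y\in D\mid g(x,y)=t\}$. We use Clarke's calmness condition [5] and its known relation to exact penalties [4].

**Theorem 5** *Assume* (∗)*, and let $f$ and all $g(\cdot,y)$ be concave. Suppose that $D$ is finite, or that* (H1) *holds, or that $f$ and $g$ have continuous extensions, concave in $x$, to $\Omega$ and $\Omega\times D$ for some open convex $\Omega\supset C$. If*

$$\liminf_{s\downarrow t}\frac{\gamma(s)-\gamma(t)}{s-t}>-\infty,\tag{7}$$

*then $f$ attains its minimum over $K_t$ at a DH-point of $K_t$. In particular, this conclusion holds for Lebesgue almost every $t\ge\min_C G$.*

*Proof* Since $\gamma$ is bounded, (7) provides $L>0$ such that $\gamma(s)+L(s-t)>\gamma(t)$ for all $s>t$. Put

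$$H(x)=f(x)+L\max\{G(x)-t,0\}.$$

If $G(x)=s>t$, then $H(x)\ge\gamma(s)+L(s-t)>\gamma(t)$. So the minimizers of $H$ over $C$ are exactly the minimizers of $f$ over $K_t$.

The function $H$ is the maximum of the concave functions

$$h(x,y)=f(x)+L(g(x,y)-t)\quad(y\in D),\qquad h(x,\omega)=f(x).$$

At every $x\in K_t$, optimal or not, the active set of this family is $A_t(x)\cup\{\omega\}$. Hence the optimal DH-point given by Theorem 1 or Theorem 2 for this family is a DH-point of $K_t$.

Finally, $\gamma$ is nonincreasing, so it has a finite derivative almost everywhere. Thus (7) holds for almost every $t$. □

For the affine data of Example 1, $\gamma(t)=-2\sqrt t$ on $[0,1/4]$, and (7) fails at $t=0$. So "almost every" cannot be replaced by "every".

## 6 Conclusion

Du–Hwang's theorem, together with the equality (1), holds for finitely many continuous quasiconcave functions on any compact convex set in a locally convex space. For jointly continuous compact families it holds under (H1) or (H2), and (H1) describes exactly the metrizable sets on which it holds for every such family. For constrained problems an additional hypothesis is unavoidable, and Theorems 4 and 5 supply two.

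The paper [13] ends by asking whether $\max_{y\in D}g(x,y)$ is always a difference of convex functions. The answer is negative for an elementary reason. Every 1-Lipschitz function $\varphi$ on $[0,1]$ equals $\max_{y\in[0,1]}[\varphi(y)-|x-y|]$. Such a function need not have one-sided derivatives at every interior point, whereas a difference of convex functions does.

We do not know whether the almost-everywhere conclusion of Theorem 5 persists when the constraints are concave and the objective is only quasiconcave.
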